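# Approximating binary matrices in the cut-norm from linear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The row and column sums of an $n$ by $n$ binary matrix with $m$ ones determine it up to an error of $m/4$ in the cut-norm. We prove that for fixed $\epsilon>0$, large $n$ and $m\le n^2/2$, a deterministic algorithm that sees the matrix only through linear measurements and guarantees error $(\frac14-\epsilon)m$ must receive $\Omega(m\log(n^2/m))$ bits. Up to a constant factor, this many bits suffice to recover the matrix exactly. The measurements may be adaptive and may take values in arbitrary abelian groups. The same method shows that the deterministic cut-query complexity of approximating the maximum cut of a simple graph, within any fixed factor in $(\frac12,1]$, is $\Theta(n^2/\log n)$.

Keywords: cut-norm, linear sketches, cut queries, maximum cut.

AMS Subject Classification: 15A60, 05C50, 68Q17

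## 1 The main results

For a real matrix $A$, let $\|A\|_C$ denote its *cut-norm*, the largest absolute value of the sum of the entries in a submatrix. Frieze and Kannan [6] showed that a dense binary matrix is well approximated in this norm by a matrix of bounded rank. Alon [3] studied $n$ by $n$ binary matrices with $m$ ones, for which the natural error is $\epsilon m$. He proved that for $m\ge n$ and small fixed $\epsilon$, the rank needed in the worst case is $\Theta(n^2/m)$. He also observed that rank one already gives error $n/4$ for the identity matrix.

Whatever its rank, a good approximation always has a short description. By Hoeffding's inequality, a rescaled random sample of $O(n/\epsilon^2)$ of the ones has error at most $\epsilon m$ with positive probability, and it is specified by $O(\epsilon^{-2}n\log n)$ bits. Randomized linear sketches produce approximations of this kind using $O_\epsilon(n\log^{O(1)}n)$ bits, see [2]. Here we ask how many bits of linear information are needed without randomness.

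A *linear measurement* of a binary matrix $A$ is a sum $\sum_{i,j}A_{ij}a_{ij}$, where the $a_{ij}$ are elements of an abelian group. Examples are the sum of a submatrix, a parity check, and any real linear form. A *scheme* is a deterministic algorithm that asks for linear measurements of its input, each of which may depend on the previous answers. It *uses $b$ bits* if its inputs give rise to at most $2^b$ different sequences of answers. There is no restriction on computation. We write $\log$ for $\log_2$.

The row sums $r_i$ and column sums $c_j$ take $O(n\log n)$ bits, and the matrix $B=(r_ic_j/m)$ satisfies $\|A-B\|_C\le m/4$. Indeed, let $(i,j)$ be the position of a random one of $A$. The sum of $A-B$ over $I\times J$ is $m$ times the covariance of the indicators of $i\in I$ and $j\in J$. At the other extreme, $O(\log\binom{n^2}{m})$ suitably chosen parity checks determine $A$, as a random choice shows. Our main result is that any fixed improvement on the constant $\frac14$ costs as much as exact recovery.

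**Theorem 1.1** *For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le m\le n^2/2$. Suppose that a scheme outputs, for every $n$ by $n$ binary matrix $A$ with $m$ ones, a real matrix $B$ with $\|A-B\|_C\le(\frac14-\epsilon)m$. Then it uses more than $cm\log(n^2/m)$ bits.*

A *cut query* to a graph returns the number of edges between a given set of vertices and its complement. An algorithm approximates the maximum cut within a factor $\alpha$ if it outputs a number between $\alpha\cdot OPT$ and $OPT$. An algorithm that outputs a cut obtains such a number from one more query.

Plevrakis, Ragavan and Weinberg [14] showed that $\tilde O(n)$ randomized queries suffice for every fixed $\alpha<1$. For deterministic algorithms and $\frac12<\alpha<1$ they proved a lower bound of $\Omega(n)$ for weighted graphs, and left open the gap between this and the trivial $O(n^2)$. We obtain a nearly quadratic bound, which holds already for simple graphs and is tight for them.

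**Theorem 1.2** *For every $0<\epsilon\le\frac12$ there are $c,C>0$ with the following property. Let $Cn\le m\le\frac12\binom n2$. Every deterministic algorithm that approximates the maximum cut of all simple graphs with $n$ vertices and $m$ edges within a factor $\frac12+\epsilon$ makes, in the worst case, at least*
$$c\,\frac{m\log(n^2/m)}{\log n}$$
*cut queries.*

Grebinski and Kucherov [8] showed that $O(n^2/\log n)$ queries suffice to learn a simple graph. The complexity over all simple graphs on $n$ vertices is therefore $\Theta(n^2/\log n)$. By contrast, a minimum cut can be found deterministically with $\tilde O(n^{3/2})$ queries [9].

Both theorems follow from statements about the $0/1$ solutions of linear equations. All graphs are simple, and a subgraph $G$ of a graph $\Gamma$ is identified with its set of edges. A linear measurement of $G$ is a sum $\sum_{e\in G}a_e$. For an assignment $\sigma$ of signs to the vertices, the *cut* $\Gamma_\sigma$ is the set of edges of $\Gamma$ whose ends get different signs. Expectations over $\sigma$ refer to the uniform distribution.

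**Theorem 1.3** *Let $\Gamma$ be a graph with $N$ edges, and let $S$ be the set of all its subgraphs on which a given linear measurement takes a given value. If $|S|\ge2^{N-s}$, then*
$$E_\sigma\min_{G\in S}|G\,\triangle\,\Gamma_\sigma|\le33\,N^{3/4}s^{1/4}.$$

For example, a hyperplane that contains a $2^{-o(n^2)}$ fraction of the graphs on $n$ vertices contains a graph within $o(n^2)$ edges of a balanced complete bipartite graph. The size of $S$ alone does not imply this, since almost all graphs are far from all cuts. Nor can the average over $\sigma$ be replaced by a maximum: the subgraphs at distance $\lfloor N/2\rfloor$ from a fixed cut satisfy the hypothesis with $s=\log(N+1)$.

The logarithmic factor in Theorem 1.1 comes from the following sparse version. If the edges of $\Gamma$ are partitioned into sets, a *transversal* is a subgraph with exactly one edge in each set.

**Theorem 1.4** *Let the edges of $\Gamma$ be partitioned into $m$ sets of size $q\ge2$, and let $S$ be the set of all transversals on which a given linear measurement takes a given value. If $|S|\ge q^{(1-\delta)m}$, where $0<\delta\le1$, then*
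$$E_\sigma\min_{G\in S}|G\setminus\Gamma_\sigma|\le C\Big(\sqrt\delta+\frac1{\log q}\Big)m,$$
*where $C$ is an absolute constant.*

When the entries range over a real interval, linear programming duality turns such questions into questions about $\ell_1$-distances from subspaces. This is the approach of [14]. Closely related distances were studied by Malykhin [11], who showed that the products of two Rademacher functions admit no low-dimensional approximation in $L\log L$. For binary inputs this duality is not available, and rounding a fractional solution changes the answers. We construct exact binary solutions by dynamic programming along a random order of the coordinates. The constants, and the dependence on $\epsilon$, have not been optimized.

## 2 Proofs

Let the vertex set be $\{1,\ldots,r\}$. For a pair $e=\{i,j\}$ put $z_e(\sigma)=-\sigma_i\sigma_j$, so that $z_e=1$ exactly when $e$ is cut. Norms of functions on the cube $\{-1,1\}^r$ and on the torus $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$ refer to the uniform probability measures. The Euclidean norm of a vector is denoted by $|\cdot|$, and $H$ is entropy with natural logarithms.

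We use two standard facts. The Golden–Thompson inequality states that $\mathrm{tr}\exp(X+Y)\le\mathrm{tr}(\exp X\exp Y)$ for Hermitian matrices $X,Y$ ([4], Section IX.3). The gradient of a function in the Sobolev space $W^{1,2}$ vanishes almost everywhere on the zero set of the function ([7], Lemma 7.7).

For a real function $h\in L_2(\mathbb T^r)$ and $e=\{i,j\}$, define
$$T_eh=\partial_i\partial_j(1-\Delta)^{-1}h,$$
where $\Delta$ is the Laplacian. Let $Th$ be the vector of all $\binom r2$ functions $T_eh$. By Plancherel's identity, $E|Th|^2\le\|h\|_2^2$.

The first lemma is a version for the torus of a recent inequality of Chen, Chewi, Lu and Zhang ([5], Theorem 3.3). The method of proof, by an obstacle problem, is that of Ouyang, Spector and Stockdale [13]. We include the argument for completeness.

**Lemma 2.1** *For every real $h\in L_2(\mathbb T^r)$ and every $\lambda>0$,*
$$\Pr(|Th|>\lambda)\le2\|h\|_1/\lambda.$$

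**Proof:** Choose $g$ minimizing $\langle h-g,(1-\Delta)^{-1}(h-g)\rangle$ among the real functions with $|g|\le\lambda$. A minimizer exists, since this set is weakly compact in $L_2$ and the functional is convex and continuous. Put $u=(1-\Delta)^{-1}(h-g)\in W^{2,2}$ and $\Omega=\{u\ne0\}$.

Minimality gives $\langle u,g'-g\rangle\le0$ whenever $|g'|\le\lambda$. Hence $g=\lambda\,\mathrm{sgn}(u)$ almost everywhere on $\Omega$. Almost everywhere outside $\Omega$, the first derivatives of $u$ vanish, and so do the second derivatives. There we have $h=g$ and $Th=Tg$.

For $a>0$ let $\phi(x)=x/\sqrt{x^2+a}$. Integrating by parts,
$$\int(h-g)\phi(u)=\int u\phi(u)+\int\phi'(u)|\nabla u|^2\ge0.$$
Letting $a\to0$ gives $\lambda\Pr(\Omega)\le\int_\Omega|h|$. Thus $\Pr(\Omega)\le\|h\|_1/\lambda$ and $\|g\|_1\le\|h\|_1$. It follows that $E|Tg|^2\le\|g\|_2^2\le\lambda\|h\|_1$, so $\Pr(|Tg|>\lambda)\le\|h\|_1/\lambda$. Adding the two probabilities proves the lemma. □

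To a function $f=\sum_I\hat f(I)\prod_{l\in I}\sigma_l$ on the cube we associate the function
$$\tilde f(\theta)=\sum_I\hat f(I)\prod_{l\in I}\cos\theta_l$$
on the torus. Its value is the expectation of $f$ under independent signs with means $\cos\theta_l$, so $\|\tilde f\|_1\le\|f\|_1$. We write $Tf$ for $T\tilde f$. Given $\lambda>0$, define
$$\tau_e(f)=E_\theta\big[\,|T_ef|\cdot1_{\{|Tf|\le\lambda\}}\big].$$

**Corollary 2.2** *For all real functions $f,h$ on the cube, every pair $e$ and every $\lambda>0$,*
$$\|z_e-f-h\|_1\ge1-\frac{5(\|f\|_1+\|h\|_1)}{\lambda}-8\tau_e(f)-8\tau_e(h),\tag{1}$$
*and*
$$\|z_e-f\|_1\ge1-\frac{10}\lambda-8\tau_e(f).\tag{2}$$

**Proof:** Let $e=\{i,j\}$. Differentiation gives $T_ef=\frac13\sin\theta_i\sin\theta_j\cdot Q_ef$, where
$$Q_ef=\sum_{I\supseteq e}\frac{3\hat f(I)}{1+|I|}\prod_{l\in I\setminus e}\cos\theta_l=\int_0^13\rho^2\sum_{I\supseteq e}\hat f(I)\prod_{l\in I\setminus e}(\rho\cos\theta_l)\,d\rho.$$
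The sum inside the integral is the expectation of $\sigma_i\sigma_jf(\sigma)$ under independent signs, where $\sigma_i,\sigma_j$ are uniform and every other $\sigma_l$ has mean $\rho\cos\theta_l$. After averaging over $\theta$, the vector $\sigma$ is uniform. Hence $\|Q_ef\|_1\le\|f\|_1$ for every $f$. Since $Q_ez_e=-1$,
$$\|z_e-f-h\|_1\ge E|1+Q_ef+Q_eh|\ge1-E\min(1,|Q_ef|)-E\min(1,|Q_eh|).$$
The function $Q_ef$ does not depend on $\theta_i,\theta_j$, and $E|\sin\theta_i\sin\theta_j|=4/\pi^2$. By Lemma 2.1,
$$E\min(1,|Q_ef|)\le\frac{\pi^2}4E\min(1,3|T_ef|)\le\frac{\pi^2}4\Big(\frac{2\|f\|_1}\lambda+3\tau_e(f)\Big).$$
The same holds for $h$, and (1) follows. Inequality (2) follows from (1) with $h=0$ when $\|f\|_1\le2$, and from the triangle inequality otherwise. □

In [3] one discards the long rows of a matrix and then bounds its trace in terms of its rank. The next lemma plays this role here, with entropy in place of rank. Its proof uses the matrix moment method of Ahlswede and Winter [1], and is close in spirit to the bound of Kerenidis and de Wolf [10] for locally decodable codes.

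**Lemma 2.3** *Let $\gamma$ be a positive probability distribution on a finite set $\mathcal Y$, with $H(\gamma)\le s$, where $s>0$. Let $U\subseteq P$ be finite sets, and let $\kappa>0$. For each $e\in U$, let $w_e$ be a nonnegative function on $\mathcal Y^2$ with*
$$\sum_{y'}w_e(y,y')\le\kappa\gamma(y),\qquad\sum_yw_e(y,y')\le\kappa\gamma(y').$$
*Then for every map $\Psi:\mathcal Y\to\mathbb R^P$ and every $\lambda>0$,*
$$\sum_{e\in U}\sum_{y,y'}w_e(y,y')\,|\Psi_e(y')-\Psi_e(y)|\,1_{\{|\Psi(y')-\Psi(y)|\le\lambda\}}\le3\kappa\lambda\sqrt{s|U|}.\tag{3}$$

**Proof:** By scaling we may assume $\kappa=\lambda=1$. Define real matrices $K_e$ by
$$K_e(y,y')=\frac{w_e(y,y')}{\sqrt{\gamma(y)\gamma(y')}}\,\mathrm{sgn}\big(\Psi_e(y')-\Psi_e(y)\big).$$
By the Cauchy–Schwarz inequality and the assumptions on $w_e$, each $K_e$ has operator norm at most $1$. So does the Hermitian matrix $M_e=(K_e-K_e^T)/(2\mathrm i)$.

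Let $g$ be a standard Gaussian vector in $\mathbb R^P$. Put $M=\sum_{e\in U}g_eM_e$, and consider the unit vector $v$ with coordinates
$$v(y)=\sqrt{\gamma(y)}\,\exp\big(\mathrm i\langle g,\Psi(y)\rangle\big).$$
We have $v^*M_ev=\mathrm{Im}(v^*K_ev)$. Also, $E[g_e\sin\langle g,x\rangle]=x_e\exp(-|x|^2/2)$ for every $x\in\mathbb R^P$. Therefore
$$E[v^*Mv]=\sum_{e\in U}\sum_{y,y'}w_e(y,y')\,|\Psi_e(y')-\Psi_e(y)|\exp\big(-|\Psi(y')-\Psi(y)|^2/2\big).$$
This is at least $\exp(-1/2)$ times the left side of (3).

Let $W$ be the diagonal matrix with entries $\ln\gamma(y)$. Then $v^*Wv=-H(\gamma)\ge-s$. For $t>0$ we get
$$t\,v^*Mv-s\le v^*(W+tM)v\le\ln\mathrm{tr}\exp(W+tM).$$
The matrix $E\exp(tg_eM_e)=\exp(t^2M_e^2/2)$ has norm at most $\exp(t^2/2)$. Removing the terms of $M$ one at a time by the Golden–Thompson inequality gives
$$E\,\mathrm{tr}\exp(W+tM)\le\exp(t^2|U|/2)\,\mathrm{tr}\exp W=\exp(t^2|U|/2).$$
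By Jensen's inequality, $E[v^*Mv]\le s/t+t|U|/2$. The best $t$ gives $\sqrt{2s|U|}$, and (3) follows since $\sqrt2\exp(1/2)<3$. □

We now describe a setting that covers both Theorem 1.3 and Theorem 1.4. Let $X_1,\ldots,X_L$ be sets of size $q$. Each $x\in X_k$ has a label $a_k(x)$ in an abelian group, and a *score* $\zeta_k(x)$, which is a function of $\sigma$ with mean zero. Let
$$S=\Big\{x\in X_1\times\cdots\times X_L:\ \sum_ka_k(x_k)=y^*\Big\},$$
and suppose that $|S|\ge q^L\exp(-s)$. Let $\xi$ be a uniformly random element of $S$, independent of $\sigma$. For $R\subseteq[L]=\{1,\ldots,L\}$, put $Y_R=\sum_{k\in R}a_k(\xi_k)$. For each value $y$ of $Y_R$, put
$$V_R(y)=\max\Big\{\sum_{k\in R}\zeta_k(x_k):\ x_k\in X_k,\ \sum_{k\in R}a_k(x_k)=y\Big\}.$$
The maximum is taken separately for each $\sigma$, so $V_R(y)$ is a function on the cube. Our aim is a lower bound for the mean of $V_{[L]}(y^*)$, the best score of a member of $S$.

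For $k\notin R$ write $R+k$ for $R\cup\{k\}$, and define
$$D_{R,k}=V_{R+k}(Y_{R+k})-V_R(Y_R)-\zeta_k(\xi_k).$$
This function of $\sigma$ is nonnegative, because a maximizer for $V_R(Y_R)$ can be extended by $\xi_k$. It is the slack in one step of Viterbi's dynamic program [15].

Let $k_1,\ldots,k_L$ be a uniformly random ordering of $[L]$, independent of $\xi$ and $\sigma$. Put $R_t=\{k_1,\ldots,k_t\}$. We shall use that $k_t$ is uniform in $[L]\setminus R_{t-1}$ given $R_{t-1}$, and also uniform in $R_t$ given $R_t$.

**Lemma 2.4** *For all $R,P\subseteq[L]$,*
$$H(Y_R)\le s,\qquad\sum_{k\in P}\big(\ln q-H(\xi_k\mid Y_R)\big)\le2s.\tag{4}$$
*Moreover,*
$$E_\sigma V_{[L]}(y^*)=\sum_{t=1}^LE\,\|D_{R_{t-1},k_t}\|_1,\tag{5}$$
*where the expectations on the right are over $\xi$ and the ordering.*

**Proof:** The variable $Y_R$ is a function of $\xi_R$. Since the total sum is $y^*$, it is also a function of $\xi_{[L]\setminus R}$. Its entropy is thus at most the mutual information of these two vectors, which is at most $L\ln q-\ln|S|\le s$.

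Next, $H(\xi_P)\ge H(\xi)-(L-|P|)\ln q\ge|P|\ln q-s$. Hence
$$\sum_{k\in P}H(\xi_k\mid Y_R)\ge H(\xi_P\mid Y_R)\ge H(\xi_P)-H(Y_R)\ge|P|\ln q-2s.$$

Finally, the sum of the functions $D_{R_{t-1},k_t}$ telescopes to $V_{[L]}(y^*)-\sum_k\zeta_k(\xi_k)$. These functions are nonnegative and the scores have mean zero, which gives (5). □

**Proof of Theorem 1.3:** The plan is to show that most terms in (5) are at least about $1$. The partial sum $Y_{R+e}$ says little about $\xi_e$, so both values of this coordinate are usually available. The better of the two gives a gain, unless differences of $V_R$ imitate $z_e$. By Corollary 2.2 and Lemma 2.3, they cannot do so for many of the unused edges $e$ at once.

We may assume $0<s\le N$. The coordinates are the edges of $\Gamma$, so $L=N$. We take $X_e=\{-1,1\}$, where $1$ means that $e$ is present. The labels are $a_e(1)=a_e$ and $a_e(-1)=0$, and the scores are $\zeta_e(x)=xz_e$. Then $|S|\ge2^N\exp(-s)$, and
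$$V_{[L]}(y^*)=N-2\min_{G\in S}|G\,\triangle\,\Gamma_\sigma|.\tag{6}$$

Condition on $R_{t-1}=R$. Let $U$ be the set of the $\ell=N-t+1$ unused edges, and let $\gamma$ be the distribution of $Y_R$. For $e\in U$ and $y,y'$ in the support of $\gamma$, put
$$w_e(y,y')=\min\big\{\Pr(Y_R=y,\ \xi_e=-1),\ \Pr(Y_R=y',\ \xi_e=1)\big\}$$
if $y=y'+a_e$, and $w_e(y,y')=0$ otherwise. These weights satisfy the assumptions of Lemma 2.3 with $\kappa=1$. The two events in the minimum give the same value of $Y_{R+e}$. Therefore
$$\mu_e:=2\sum_{y,y'}w_e(y,y')=1-E\,\big|E[\xi_e\mid Y_{R+e}]\big|.\tag{7}$$

Put $f_{y,y'}=\frac12(V_R(y)-V_R(y'))$. The values of $D_{R,e}$ on the same two events are nonnegative, and their difference is $2(z_e-f_{y,y'})$. Their sum is thus at least $2|z_e-f_{y,y'}|$. By (2),
$$E\|D_{R,e}\|_1\ge2\sum_{y,y'}w_e(y,y')\|z_e-f_{y,y'}\|_1\ge\mu_e-\frac{10}\lambda-16\sum_{y,y'}w_e(y,y')\,\tau_e(f_{y,y'}).$$
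For each $\theta$, apply Lemma 2.3 to $\Psi(y)=\frac12\,T(V_R(y))(\theta)$, and then average over $\theta$. As $T$ is linear, this gives
$$\frac1\ell\sum_{e\in U}E\|D_{R,e}\|_1\ge\frac1\ell\sum_{e\in U}\mu_e-\frac{10}\lambda-48\lambda\sqrt{s/\ell}.\tag{8}$$

To estimate the expectation of the first term on the right, condition on $R_t$ instead. A random sign with mean $\beta$ has entropy at most $\ln2-\beta^2/2$. By (4),
$$\sum_{e\in R_t}E\big(E[\xi_e\mid Y_{R_t}]\big)^2\le4s.$$
Since $k_t$ is uniform in $R_t$, equation (7) and the Cauchy–Schwarz inequality show that this expectation is at least $1-2\sqrt{s/t}$.

Now sum over $t$, using (5), (8) and $\sum_{t\le N}t^{-1/2}\le2\sqrt N$. We obtain
$$E_\sigma V_{[L]}(y^*)\ge N-4\sqrt{sN}-\frac{10N}\lambda-96\lambda\sqrt{sN}.$$
For $\lambda=\frac13(N/s)^{1/4}$ this is at least $N-66N^{3/4}s^{1/4}$. The theorem follows from (6). □

**Proof of Theorem 1.4:** Here $L=m$ and $s=\delta m\ln q$. The set $X_k$ is the $k$-th set of edges, and $e\in X_k$ has label $a_e$ and score $z_e$. Thus
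$$V_{[L]}(y^*)=m-2\min_{G\in S}|G\setminus\Gamma_\sigma|.\tag{9}$$
Put $\kappa=q^{-3/4}$ and $\lambda=q^{1/8}$.

Condition on $R_{t-1}=R$, so that $k=k_t$ is uniform among the $\ell=m-t+1$ unused coordinates. Write $Y=Y_R$, $\eta=\xi_k$ and $Z=Y_{R+k}$, and let $\gamma$ be the distribution of $Y$. Let $(Y',\eta')$ be a conditionally independent copy of $(Y,\eta)$ given $(k,Z)$. Let $\mathcal G$ be the event that the observed value of $\eta$ has conditional probability at most $\kappa$, both given $(k,Y)$ and given $(k,Z)$.

We claim that
$$E\|D_{R,k}\|_1\ge\Pr(\mathcal G)-38q^{-1/8}-24q^{-1/8}\sqrt{s/\ell}.\tag{10}$$
We may assume that the left side is at most $1$. Put $D=D_{R,k}$, and let $D'$ be the corresponding function for $(Y',\eta')$. It has the same distribution as $D$. Define
$$h=V_{R+k}(Z)-V_R(Y')=D'+z_{\eta'},$$
$$f=V_R(Y')-V_R(Y)=D-D'+z_\eta-z_{\eta'}.$$
Then $E\|h\|_1\le2$, $E\|f\|_1\le4$, and $D=f+h-z_\eta$. Applying (1) on the event $\mathcal G$ gives
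$$E\|D\|_1\ge\Pr(\mathcal G)-\frac{30}\lambda-8E[1_{\mathcal G}\,\tau_\eta(h)]-8E[1_{\mathcal G}\,\tau_\eta(f)].\tag{11}$$

To bound the term with $h$, condition on $k,Z,Y',\eta'$, which determine $h$. The conditional probability that $\mathcal G$ holds and $\eta=e$ is
$$p_e=\Pr(\mathcal G,\ \eta=e\mid k,Z).$$
These numbers are at most $\kappa$ and their sum is at most $1$. Hence $\sum_ep_e|T_eh|\le\sqrt\kappa\,|Th|$ at every $\theta$, and
$$E[1_{\mathcal G}\,\tau_\eta(h)]\le\lambda\sqrt\kappa=q^{-1/4}.$$

For the term with $f$, let $U$ be the union of the unused sets $X_j$, so that $|U|=\ell q$. For $e\in X_j\subseteq U$ define
$$w_e(y,y')=\Pr(\mathcal G,\ \eta=e,\ Y=y,\ Y'=y'\mid k=j).$$
The first condition in the definition of $\mathcal G$ gives $\sum_{y'}w_e(y,y')\le\kappa\gamma(y)$. The bound $p_e\le\kappa$ gives $\sum_yw_e(y,y')\le\kappa\gamma(y')$, since $Y'$ also has distribution $\gamma$ given $k$. Apply Lemma 2.3 to $\Psi(y)=T(V_R(y))(\theta)$ and average over $\theta$. This yields
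$$E[1_{\mathcal G}\,\tau_\eta(f)]\le\frac1\ell\cdot3\kappa\lambda\sqrt{s\ell q}=3q^{-1/8}\sqrt{s/\ell}.$$
Substituting the two bounds in (11) proves (10).

It remains to show that $\mathcal G$ is likely. Let $x$ have a distribution $p$ on $q$ points. The variable $\ln(qp(x))$ has mean $\ln q-H(p)$. Its negative part has mean at most $1$, since $p(x)\ln\frac1{qp(x)}\le\frac1q$. Markov's inequality for its positive part gives
$$\Pr(p(x)>\kappa)\le\frac{4(\ln q-H(p)+1)}{\ln q}.$$
We apply this to the two conditional distributions in the definition of $\mathcal G$, and average over the ordering. By (4), the mean of $\ln q-H(p)$ is at most $2s/\ell$ for the first, as seen by conditioning on $R_{t-1}$. It is at most $2s/t$ for the second, as seen by conditioning on $R_t$. Since $\min(1,x)\le\sqrt x$, the probability that $\mathcal G$ fails at step $t$ is at most
$$\frac8{\ln q}+\sqrt{\frac{8\delta m}\ell}+\sqrt{\frac{8\delta m}t}.$$

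Summing (10) over $t$ and using (5), we conclude that
$$E_\sigma V_{[L]}(y^*)\ge m\Big(1-12\sqrt\delta-\frac8{\ln q}-38q^{-1/8}-48q^{-1/8}\sqrt{\delta\ln q}\Big).$$
The last two terms are $O(1/\ln q)$, and the theorem follows from (9). □

The next statement combines the two theorems.

**Corollary 2.5** *For every $\epsilon>0$ there are $c>0$ and $M_0$ with the following property. Let $K$ be a graph with $M\ge M_0$ edges, and let $1\le m\le M/2$. Let $\mathcal F$ contain at least half of the $m$-edge subgraphs of $K$. Suppose that a scheme whose inputs are the $m$-edge subgraphs of $K$ uses $b\le cm\log(M/m)$ bits. Then there is a set $S$ of inputs, all giving the same answers, such that $S\cap\mathcal F\ne\emptyset$ and*
$$E_\sigma\min_{G\in S}|G\setminus K_\sigma|\le\epsilon m.$$

**Proof:** An input produces a given sequence of answers exactly when it satisfies the corresponding linear equations. These equations, together with $|G|=m$, prescribe the value of a single linear measurement in a product of groups. Put $q=\lfloor M/m\rfloor$. Depending on $\epsilon$, we choose a large integer $q_0$, then a small $c$, and then a large $M_0$.

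Suppose first that $q\ge q_0$. A random transversal of $m$ random disjoint $q$-sets of edges is a uniformly random $m$-edge subgraph. We can therefore fix the sets so that at least half of the transversals lie in $\mathcal F$. Some sequence of answers is produced by at least $2^{-b-1}q^m$ transversals in $\mathcal F$. Let $S$ consist of all transversals producing it. Theorem 1.4 applies with
$$\delta=\frac{b+1}{m\log q}\le2c+\frac1{\log q_0},$$
and gives the required bound.

Suppose next that $q<q_0$, so that $m>M/q_0$. By the same averaging, there is a subgraph $\Gamma$ with $N=2m$ edges such that at least half of its $m$-edge subgraphs lie in $\mathcal F$. Take the most frequent sequence of answers among these members of $\mathcal F$, and let $S$ consist of all $m$-edge subgraphs of $\Gamma$ producing it. Since $\binom Nm\ge2^N/(N+1)$, Theorem 1.3 applies with
$$s=b+1+\log(N+1)\le cm\log q_0+1+\log(N+1).$$
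For small $c$ and large $M_0$, its bound is at most $\epsilon m$. Finally, $|G\setminus K_\sigma|\le|G\,\triangle\,\Gamma_\sigma|$ for every $G\subseteq\Gamma$. □

**Proof of Theorem 1.1:** Identify binary matrices with subgraphs of $K=K_{n,n}$. Suppose that the scheme uses at most $cm\log(n^2/m)$ bits. Let $S$ be given by Corollary 2.5, with $\mathcal F$ the set of all inputs.

Reversing the signs of all rows replaces the cut $K_\sigma$ by its complement, and preserves the distribution of $\sigma$. By averaging, there are $\sigma$ and $G,G'\in S$ with
$$|G\setminus K_\sigma|+|G'\cap K_\sigma|\le2\epsilon m.$$
Let $A,A'$ be the corresponding matrices. The sum of the entries of $A-A'$ over $K_\sigma$ is at least $(1-2\epsilon)m$. As $K_\sigma$ is a disjoint union of two submatrices, $\|A-A'\|_C\ge(\frac12-\epsilon)m$. The scheme gives the same output on $A$ and $A'$. Its error on one of them is therefore at least $(\frac14-\frac\epsilon2)m$, a contradiction. □

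**Proof of Theorem 1.2:** Take $K=K_n$, and let $\mathcal F$ be the family of $m$-edge graphs whose maximum cut has at most $(\frac12+\frac\epsilon3)m$ edges. If $C$ is large, then so is $n$. Hoeffding's inequality and a union bound over the $2^n$ cuts then show that $\mathcal F$ contains at least half of the $m$-edge graphs.

An algorithm making at most $d$ cut queries is a scheme that uses $2d\log n$ bits. Apply Corollary 2.5 with $\epsilon/3$ in place of $\epsilon$, and let $c'$ be its constant. Suppose that $2d\log n\le c'm\log(\binom n2/m)$. Then the algorithm gives the same output on a member of $\mathcal F$ and on a graph with a cut of at least $(1-\frac\epsilon3)m$ edges. This is impossible, since
$$\frac12+\frac\epsilon3<\Big(\frac12+\epsilon\Big)\Big(1-\frac\epsilon3\Big).$$
The theorem follows, because $\log(n^2/m)\le3\log(\binom n2/m)$ in the stated range. □

## 3 Concluding remarks

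- The exponent $\frac14$ of $s/N$ in Theorem 1.3 cannot be increased beyond $\frac12$. Split the edges into $k$ sets of even size $N/k$, and let $S$ consist of the subgraphs containing exactly half of each set. One can take $s=k\log(N/k+1)$. The expected distance from a random cut to $S$ is $\Omega(\sqrt{kN})$, since the $L_1$ and $L_2$ norms of quadratic polynomials on the cube are comparable ([12], Chapter 9). We do not know whether the bound $O(\sqrt{sN})$ always holds.

- With a logarithmic loss, the exponent $\frac12$ is attained even for $d$-uniform hypergraphs with $N\ge3$ edges. Put $z_e=-\prod_{i\in e}\sigma_i$ and $\Gamma_\sigma=\{e:z_e(\sigma)=1\}$, and replace $T_ef$ by the Fourier coefficient $\hat f(e)$. Hypercontractivity ([12], Chapter 9) gives $|Tf|\le(p-1)^{-d/2}\|f\|_p$ for $1<p\le2$. The functions $f_{y,y'}$ are bounded by $N$. Taking $p=1+1/\ln N$, we see that those with $\|f\|_1\le2$ satisfy $|Tf|\le\lambda:=6(\ln N)^{d/2}$. So for all of them, (2) can be replaced by $\|z_e-f\|_1\ge1-\tau_e(f)$. The proof of Theorem 1.3 then gives the bound $O(\sqrt{sN}\,(\ln N)^{d/2})$. It would be interesting to decide whether, for fixed $d\ge3$, the assumption $s=o(N)$ already implies an expected distance of $o(N)$.

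- The proofs rely on the fact that a partial sum does not depend on the order of its terms, so the last coordinate read is remembered no better than any other. They do not apply to general deterministic streaming algorithms, whose memory may depend on the order of the updates. We do not know whether the analogue of Theorem 1.1 holds for such algorithms when ones may be inserted and deleted arbitrarily often and the matrix stays binary throughout.

## References

[1] R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inform. Theory 48 (2002), 569–579.

[2] K. J. Ahn, S. Guha and A. McGregor, Graph sketches: sparsification, spanners, and subgraphs, Proc. PODS 2012, 5–14.

[3] N. Alon, Approximating sparse binary matrices in the cut-norm, Linear Algebra Appl. 486 (2015), 409–418.

[4] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[5] F. Chen, S. Chewi, J. Lu and M. S. Zhang, Sharp Gaussian divergence and Bernstein–Markov inequalities, arXiv:2609.32851.

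[6] A. M. Frieze and R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999), 175–220.

[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Second Edition, Springer, 1983.

[8] V. Grebinski and G. Kucherov, Optimal reconstruction of graphs under the additive model, Algorithmica 28 (2000), 104–124.

[9] Y. Kenneth-Mordoch, Deterministic global minimum cut using $\tilde O(n^{3/2})$ cut queries, arXiv:2610.23461.

[10] I. Kerenidis and R. de Wolf, Exponential lower bound for 2-query locally decodable codes via a quantum argument, JCSS 69 (2004), 395–420.

[11] Yu. Malykhin, Widths and rigidity, arXiv:2205.03453.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] Y. Ouyang, D. Spector and C. B. Stockdale, A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$, arXiv:2608.18068.

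[14] O. Plevrakis, S. Ragavan and S. M. Weinberg, On the cut-query complexity of approximating max-cut, Proc. ICALP 2024; arXiv:2211.04506.

[15] A. J. Viterbi, Error bounds for convolutional codes and an asymptotically optimum decoding algorithm, IEEE Trans. Inform. Theory 13 (1967), 260–269.
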